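# Two Measurer Lines Suffice for a Curvilinear Distance Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvilinear distance of Chen et al. compares two points of $\mathbb R^d$ through the arc lengths between their nearest points on $m$ curves, called measurer lines. It is always a pseudo-metric, and the known criterion for it to be a metric requires $m\ge d$, as in the linear case. We ask how many measurer lines a metric really needs. For the smooth lines with which the model is defined, the answer is **two, in every dimension $d\ge2$**. For unit-speed lines, the answer is two under every modulus of continuity of the tangent weaker than Lipschitz, and it jumps to $d$ when the tangent is Lipschitz. For $m<d$ polynomial lines of order $c$, the best achievable resolution on the unit ball has the exact order $c^{-1/(\lceil d/m\rceil-1)}$. Finally, almost every parameter tensor with $c\ge2$ defines a metric if and only if $m\ge 2d-1$.

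## 1 Introduction

A learned distance has the *coincidence* property if it vanishes only between equal points. A Mahalanobis distance built from $m$ linear measurements of $\mathbb R^d$ can have this property only when $m\ge d$.

Curvilinear Distance Metric Learning (CDML) [1] replaces each linear measurement by the nearest-point projection onto a smooth curve $\theta_i$, a feature also used for principal curves [2]. Theorem 4 of [1] obtains coincidence from a *rank condition*: the tangents $\theta_1'(\tau_1),\dots,\theta_m'(\tau_m)$ must span $\mathbb R^d$ for all $\tau_1,\dots,\tau_m$. This again forces $m\ge d$. The bound looks unavoidable, because a nearest point seems to reveal only the normal hyperplane that contains the data point.

Two bodies of work come close to the question. Generic embedding and finite witness theorems [3, 4, 5] separate the points of a $d$-dimensional set with $2d+1$ generic measurements. They say nothing about the minimum number. In metric geometry, Zamfirescu [6] and Santilli [7] showed that nearest points on typical compact sets, and on certain $C^{1,\alpha}$ hypersurfaces, are non-unique on a dense set. Those results concern the singularities of one projection and not the information that projections retain. Encoding a point by its position along a densely folded curve goes back to Shannon [8]. An exact code of that kind needs a space-filling curve, along which arc lengths are infinite.

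We show that the bound $m\ge d$ is false, and we determine when it becomes true. Our contributions are as follows. **(I).** Two smooth measurer lines, with slopes arbitrarily close to those of two coordinate axes, give a metric on $\mathbb R^d$. **(II).** For unit-speed lines, we locate the exact regularity at which the required number jumps from $2$ to $d$. **(III).** We find the sharp rate at which fewer than $d$ polynomial lines can approach coincidence. **(IV).** We lower the generic count from $2d+1$ to $2d-1$ and prove that this is optimal.

**Notations.** Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, $e_1,\dots,e_d$ is the standard basis, and $B$ is the closed unit ball. A *measurer line* is a $C^1$ map $\theta:\mathbb R\to\mathbb R^d$ with $\theta(0)=0$ that is nonconstant on $[0,1]$ and satisfies $|\theta(t)|\to\infty$ as $|t|\to\infty$. Its *trace* is $\theta(\mathbb R)$. The *calibration point* $\mathcal T_\theta(x)$ is the smallest minimizer of $|\theta(t)-x|$. For $\Theta=(\theta_1,\dots,\theta_m)$, the distance of [1] is

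$$\mathrm{Dist}^2_\Theta(x,y)=\sum_{i=1}^m \mathrm{Length}^2_{\theta_i}(0,1)\cdot\mathrm{Length}^2_{\theta_i}\big(\mathcal T_{\theta_i}(x),\mathcal T_{\theta_i}(y)\big),$$

where Length is the arc length between two parameters. A tensor $\mathcal M\in\mathbb R^{m\times d\times c}$ specifies the polynomial lines $\theta_i(t)=\sum_{l=1}^c\mathcal M_{i:l}\,t^l$. A zero slice contributes nothing to the distance.

## 2 Two-Line Curvilinear Metrics

We first restate coincidence in terms of Voronoi cells. We then describe a shape of cells for which two lines are enough.

### 2.1 A Geometric Interpretation for Coincidence

For a closed set $K$ and $p\in K$, the *cell* $V_K(p)$ consists of the points that have $p$ as a nearest point in $K$. It is closed and convex, it contains $p$, and

$$p+n\in V_K(p)\iff 2\langle n,q-p\rangle\le|q-p|^2\quad\text{for all }q\in K.\tag{1}$$

**Lemma 1.** *If $\mathrm{Dist}_\Theta(x,y)=0$, then $x$ and $y$ share a cell of every trace. Conversely, if $x\neq y$ share a cell of every trace, then $\mathrm{Dist}_\Theta$ vanishes between any two points of the open segment $(x,y)$.*

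*Proof.* An arc of length zero has equal endpoints, which gives the first claim. Suppose $x,y\in V_K(p)$. For each $q\in K$, the function $z\mapsto|z-q|^2-|z-p|^2$ is affine and nonnegative on $[x,y]$. It therefore vanishes everywhere or nowhere on $(x,y)$. So all points of $(x,y)$ have the same nearest points, and hence the same calibration point. □

In particular, **one line never gives a metric**. Its trace has measure zero and so misses some point $x$, which shares a cell with its own nearest point.

### 2.2 Construction of the Measurer Lines

The cells of a straight line are hyperplanes. If the line is given small bumps in many directions, points approaching from different directions meet different bumps, and the cells split. Repeating this at all scales can reduce the cells to segments.

**Definition 1.** Let $0<\delta\le1/10$ and let $e$ be a unit vector. A *$\delta$-graph over $e$* is a set $K=\{te+f(t):t\in\mathbb R\}$, where $f:\mathbb R\to e^\perp$ is $\delta$-Lipschitz and $f(0)=0$. It is *resolving* if:

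- (a) $V_K(0)=\{0\}$;
- (b) $|\langle x-y,e\rangle|\le\delta|x-y|$ whenever $x$ and $y$ share a cell;
- (c) every cell $V_K(p)$ lies either on a straight line or in the closed ball of radius $\delta|p|$ about $p$.

**Lemma 2.** *Let $K_1,K_2$ be resolving $\delta$-graphs over $e_1,e_2$. Then a cell of $K_1$ and a cell of $K_2$ have at most one common point.*

*Proof.* Suppose that $V_{K_1}(p)\cap V_{K_2}(q)$ contains two points. Let $L$ be the line through them, with unit direction $v$, and put $S=|p|+|q|$. By (b), $|\langle v,e_i\rangle|\le\delta$ for $i=1,2$. By (c), $p$ and $q$ are within $\delta|p|$ and $\delta|q|$ of $L$, respectively. Hence $p-q=rv+z$ with $|z|\le\delta S$ and $|r|\le2S$, and so $|\langle p-q,e_i\rangle|\le3\delta S$.

The graph property gives $|\langle p-q,e_1\rangle|\ge|p|-\delta S$ and $|\langle p-q,e_2\rangle|\ge|q|-\delta S$. Adding, we get $S\le8\delta S$. Thus $p=0$, contradicting (a). □

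**Theorem 1.** *For every $d\ge2$ and $0<\delta\le1/10$, there are two $C^\infty$ measurer lines whose traces are resolving $\delta$-graphs over $e_1$ and $e_2$. Their curvilinear distance is a metric on $\mathbb R^d$, and convergence in this metric implies Euclidean convergence.*

These lines belong to the class $\mathbb F_2$ of [1], which asks for smoothness and $\theta_i(0)=0$. The construction starts from a self-similar polygon whose long cells all belong to vertices. Each vertex is then replaced by a tiny path through the subset sums of finitely many vectors, which cuts its cell along any prescribed finite family of admissible hyperplanes. The cutting does not depend on the size of the path. The replacements can therefore be made small enough to converge in $C^\infty$.

## 3 Theoretical Analysis

The lines of Theorem 1 have zero speed at some parameters. We now treat unit-speed lines, polynomial lines and generic tensors. The proofs of all four theorems are in the supplementary material.

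### 3.1 Regularity Threshold

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing, and zero only at $0$.

**Theorem 2.** *Among unit-speed measurer lines satisfying $|\theta'(s)-\theta'(t)|\le\omega(|s-t|)$, the least number that gives a metric on $\mathbb R^d$ is*

$$2\quad\text{if }\lim_{r\downarrow0}\omega(r)/r=\infty,\qquad\qquad d\quad\text{otherwise}.$$

Thus two regular $C^{1,\alpha}$ lines suffice for every $\alpha<1$, whereas $d$ are needed at $\alpha=1$. The two lines are lacunary series in the style of Weierstrass's function and Nash's corrugations [9]. The phases of a calibration point at the successive frequencies record the direction from which the data point sees the curve.

### 3.2 Resolution Bound

We measure the failure of coincidence by

$$\beta(\Theta)=\sup\{|x-y|:\ x,y\in B,\ \mathrm{Dist}_\Theta(x,y)=0\}.$$

**Theorem 3.** *Let $1\le m<d$ and $k=\lceil d/m\rceil$. There are constants $\kappa_d,\kappa_d'>0$, depending only on $d$, such that:*

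*1). If each $\theta_i'$ is locally Lipschitz and nowhere zero, and the part of each $\theta_i$ in $2B$ has length plus total curvature at most $E$, then $\beta(\Theta)\ge\kappa_dE^{-1/(k-1)}$.*

*2). For every $c\ge1$,*

$$\kappa'_d\,c^{-1/(k-1)}\ \le\inf_{\mathcal M\in\mathbb R^{m\times d\times c}}\beta(\mathcal M)\ \le\ 12\pi\sqrt d\;c^{-1/(k-1)}.$$

For fixed $d$, resolution $\varepsilon$ therefore costs polynomial order $c\asymp\varepsilon^{-(\lceil d/m\rceil-1)}$. The exponent is a step function of $m$. For example, $d-1$ lines achieve no better rate than $\lceil d/2\rceil$ lines.

### 3.3 Generic Coincidence

**Theorem 4.** *Let $c\ge2$.*

*1). If $m\ge2d-1$, then almost every $\mathcal M\in\mathbb R^{m\times d\times c}$ defines a metric. Moreover, for almost every $\mathcal M$ and every bounded set $X$, there is $\kappa>0$ with $\mathrm{Dist}_{\mathcal M}(x,y)\ge\kappa|x-y|$ on $X$.*

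*2). If $m\le2d-2$, then coincidence fails on a nonempty open set of tensors.*

*3). If $c$ is even, then for every $m$ the rank condition of [1] fails for almost every tensor.*

The saving over $2d+1$ comes from Lemma 1. A failure of coincidence occupies a segment, and straight lines have only $2d-2$ degrees of freedom. The number $2d-1$ also occurs in real phase retrieval [10], for a different reason.

## 4 Comparisons

Table 1 collects the answers. Every entry in the last column is exact.

**Table 1:** Number of measurer lines that give a metric on $\mathbb R^d$.

| Class of lines | Rank condition [1] | This paper |
|---|---|---|
| Smooth | $d$ | **2** |
| Unit speed, $C^{1,\alpha}$ with $\alpha<1$ | $d$ | **2** |
| Unit speed, $C^{1,1}$ | $d$ | $d$ |
| Polynomial, best choice | $d$ | $d$ |
| Polynomial, almost every choice, $c\ge2$ | no $m$ works if $c$ is even | $\mathbf{2d-1}$ |

The classification experiments of [1] use $m=d$ and $c=10$. In that setting the rank condition holds only on a null set, and coincidence fails on an open set. Raising $m$ to $2d-1$ makes the failures a null set. These statements concern the parameter space, and we make no claim about which tensors training selects.

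## 5 Conclusion

The requirement of $d$ measurer lines comes from bounded curvature and not from the dimension alone. Without such a bound, two nearly straight lines distinguish all points of $\mathbb R^d$. Polynomial lines approach this behaviour at the rate of Theorem 3, and generic polynomial lines need exactly $2d-1$.

---

# Supplementary Material

## A Proof of Theorem 1 (Two Smooth Lines)

Put $e=e_1$ and consider the open convex cone $\Gamma=\{w:|w-\langle w,e\rangle e|<\delta\langle w,e\rangle\}$. We have

$$n\perp w\text{ for some }w\in\overline\Gamma\setminus\{0\}\ \Longrightarrow\ |\langle n,e\rangle|\le\delta|n|.\tag{A.1}$$

A *polygon* is a sequence $(p_j)_{j\in\mathbb Z}$ with $p_0=e$, $p_{j+1}-p_j\in\Gamma$, and $p_{j+N}=\Lambda p_j$ for some $N\ge1$ and $\Lambda>1$. Its trace is $K=\{0\}\cup\bigcup_j\pm[p_j,p_{j+1}]$. By symmetry, cells need only be examined along the arc from $p_0$ to $p_N$.

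The polygon is *shielded* if $|n|<\delta|p|$ whenever $p$ lies on a closed edge, $n$ is orthogonal to that edge, and $p+n\in V_K(p)$.

**Lemma 3.** *There is a shielded polygon whose vertices span $\mathbb R^d$.*

*Proof.* Let $(u_j)$ be the sequence of period $N=4(d-1)$ that starts at $j=0$ with $0,e_2,0,-e_2,\dots,0,e_d,0,-e_d$. For $0<h\le1$, put
$$p_j=(1+h)^j\big(e+\tfrac{\delta h}4u_j\big).$$
The $j$-th edge is a positive multiple of $e+\frac\delta4\big((1+h)u_{j+1}-u_j\big)\in\Gamma$. So this is a polygon, and its vertices span $\mathbb R^d$.

Suppose that shielding fails along a sequence $h\to0$, with witnesses $(q_h,n_h)$. We may assume that $q_h$ lies on the edge of a fixed index $0\le j<N$, so that $|n_h|\ge\delta$. For each $l\in\mathbb Z$,
$$(p_l-e)/h\to y_l:=le+\tfrac\delta4u_l.$$
Along a subsequence, $(q_h-e)/h\to\zeta\in[y_j,y_{j+1}]$ and $n_h/|n_h|\to\nu$, where $\nu\perp y_{j+1}-y_j$.

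By (1), $2\langle n_h/|n_h|,p_l-q_h\rangle\le|p_l-q_h|^2/\delta=O(h^2)$. Hence $\langle\nu,y_l-\zeta\rangle\le0$ for all $l$. Letting $l\to\pm\infty$ gives $\nu\perp e$. One of $y_j,y_{j+1}$ is a multiple of $e$, so $\langle\nu,\zeta\rangle=0$. Then $\langle\nu,\pm e_i\rangle\le0$ for all $i\ge2$. Thus $\nu=0$, a contradiction. □

Fix this initial polygon and its $\Lambda$. Call a compact set $A\subset\mathbb R^d\setminus\{0\}$ *admissible* if it contains the initial vertices $p_0,\dots,p_N$. It generates the closed set $K=\{0\}\cup\bigcup_{j\in\mathbb Z}\pm\Lambda^jA$.

Every such $K$ contains the set $S_0$ of all initial vertices and their negatives. For $x\ne0$, some $q\in S_0$ has $\langle x,q\rangle>0$, and then $|x-\Lambda^{-j}q|<|x|$ for large $j$. The ratio $\operatorname{dist}(x,S_0)/|x|$ is continuous and invariant under $x\mapsto\Lambda x$. It is therefore at most $1-\kappa$ for some $\kappa>0$. It follows that, for every admissible $A$,

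$$p+n\in V_K(p)\ \Longrightarrow\ |n|\le|p|/\kappa.\tag{A.2}$$

In particular, property (a) holds.

A *triple* of $K$ is $(p,n,n')$ with $p\in K\setminus\{0\}$ and $p+n,\,p+n'\in V_K(p)$. Define

$$D(p,n,n')=\max\left\{\frac{|\langle n-n',e\rangle|-\delta|n-n'|}{|p|},\ \min\Big\{\frac{|n|}{|p|}-\delta,\ \frac{|n||n'|-\langle n,n'\rangle}{|p|^2}\Big\}\right\}.$$

The *defect* of $K$ is the supremum of $D$ over its triples. It is nonnegative, and it is attained with $p\in A$, by symmetry and (A.2). If the defect is zero, then (b) and (c) hold.

Suppose that admissible sets $A_l$ converge to an admissible set $A$ in Hausdorff distance. By (A.2) and (1), any sequence of triples based in $A_l$ has a subsequence converging to a triple based in $A$. Hence **the defect is upper semicontinuous in $A$**.

**Lemma 4.** *Let $P=(p_j)$ be a shielded polygon with ratio $\Lambda$ and any period $N$, whose vertices include the initial ones, and let $\varepsilon>0$. There are polygonal paths $G_0,\dots,G_{N-1}$ starting at $0$ with the following property. Replace each $p_j$, $0\le j<N$, by $p_j+rG_j$, join the end of this path straight to $p_{j+1}$, and extend by powers of $\Lambda$. For all small $r>0$, the result $P(r)$ is a shielded polygon of defect less than $\varepsilon$.*

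*Proof.* Let $K$ be the trace of $P$. At a vertex $p$, let $a,b\in\Gamma$ be the incoming and outgoing edge vectors. By (1),

$$p+n\in V_K(p)\ \Longrightarrow\ \langle n,a\rangle\ge0\ge\langle n,b\rangle.\tag{A.3}$$

So such an $n$ is orthogonal to some $w_0\in[a,b]\subset\Gamma$.

*Step 1: cutting directions.* Let $\mathcal C$ be the compact set of triples of $K$ based at $p_0,\dots,p_{N-1}$ with $D\ge\varepsilon$. Take $(p,n,n')\in\mathcal C$. If $n$ and $n'$ lay on a common ray from $0$, then (A.1) and (A.3) would give $D\le0$. So they are nonzero and have different directions.

There is then $w\in\Gamma$ with $\langle n,w\rangle\langle n',w\rangle<0$. To find it, start from $w_0\in\Gamma$ orthogonal to $n$. If $\langle n',w_0\rangle\neq0$, add a small multiple of $n$ of suitable sign. Otherwise add a small multiple of $n/|n|-n'/|n'|$.

By compactness, there are $w_1,\dots,w_s\in\Gamma$, with $s\ge1$, such that each triple of $\mathcal C$ is separated in this way by some $w_l$. Rescale them in the order $w_s,\dots,w_1$ so that $w_l-\sum_{i>l}w_i\in\Gamma$ for all $l$. Let
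$$Z=\Big\{\sum_l\sigma_lw_l:\ \sigma\in\{0,1\}^s\Big\},$$
listed in lexicographic order of $\sigma$. Consecutive differences in this list belong to $\Gamma$. A maximizer of $\langle n,\cdot\rangle$ on $Z$ has $\sigma_l=1$ if $\langle n,w_l\rangle>0$, and $\sigma_l=0$ if $\langle n,w_l\rangle<0$. Hence

$$\text{for }(p,n,n')\in\mathcal C,\text{ no point of }Z\text{ maximizes both }\langle n,\cdot\rangle\text{ and }\langle n',\cdot\rangle.\tag{A.4}$$

*Step 2: the paths.* The path $G$ at the vertex $p$ runs through $Z$ in order. Between consecutive points $z,z'$, it passes through the *dent* $\frac12(z+z')+\mu(b-a)$. Here $\mu>0$ is fixed so small that all edges of $G$ lie in $\Gamma$. Then $P(r)$ is a polygon for small $r$, and it converges to $P$ as $r\to0$.

Suppose that $r\to0$, that $q_r=p+r\zeta_r$ with $\zeta_r\in G$, and that $q_r+n_r$ lies in the cell of $q_r$ for $P(r)$. Pass to a subsequence with $(\zeta_r,n_r)\to(\zeta,n)$. Then $p+n\in V_K(p)$. By (1), $2\langle n_r,\zeta'-\zeta_r\rangle\le r|\zeta'-\zeta_r|^2$ for all $\zeta'\in G$. So **$\zeta$ maximizes $\langle n,\cdot\rangle$ on $G$**.

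By (A.3), $\langle n,b-a\rangle\le0$, with equality only if $n\perp a$. Since $P$ is shielded, we obtain:

$$\text{if a dent is a maximizer, then so are its two neighbours in }Z,\text{ and }|n|<\delta|p|.\tag{A.5}$$

*Step 3: shielding.* Suppose that $P(r)$ is not shielded along a sequence $r\to0$. We may assume that the failure occurs on the edge of a fixed index and that the witnesses converge. If this edge joins the end of a path to the next old vertex, the limit violates the shielding of $P$.

Otherwise it is an edge of some $p+rG$. The limit $n$ is orthogonal to the corresponding edge of $G$, and that edge contains the maximizer $\zeta$. So its dent endpoint is also a maximizer. Now (A.5) contradicts $|n|\ge\delta|p|$.

*Step 4: the defect.* Suppose that $P(r)$ has triples with $D\ge\varepsilon$ along a sequence $r\to0$. At an interior point of an edge, both vectors of a triple are orthogonal to the edge, so $D\le0$ by (A.1) and Step 3. We may therefore assume that the base points are $p+r\zeta$, for a fixed $p$ and a fixed vertex $\zeta$ of $G$.

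A subsequence of the triples converges to some $(p,n,n')\in\mathcal C$, and $\zeta$ maximizes both linear functions on $G$. By (A.5), some point of $Z$ does too. This contradicts (A.4). □

*Proof of Theorem 1.* A *schedule* for a polygon is a $C^\infty$ map $g:[0,1]\to\mathbb R^d$ that runs monotonically from $p_0$ to $p_N$ along the polygon and rests at each of these vertices for a positive time.

Given a schedule $g$ for $P$, there is a smooth $H$, independent of $r$, such that $g+rH$ is a schedule for $P(r)$:

- During the rest at $p_j$, $j<N$, let $H$ run along $G_j$ to its endpoint $z_*$, resting at every vertex.
- During the following move, where $g=(1-\chi)p_j+\chi p_{j+1}$, let $H=(1-\chi)z_*$.
- During the final rest, let $H=0$.

Start with a schedule $g_0$ for the initial polygon. For $l\ge1$, Lemma 4 gives a shielded polygon of defect less than $1/l$, with a schedule $g_l$ satisfying
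$$\|g_l-g_{l-1}\|_{C^l}\le2^{-l}\min\{1,\eta_1,\dots,\eta_{l-1}\}.$$
By upper semicontinuity, choose $\eta_l>0$ so that every admissible set within Hausdorff distance $\eta_l$ of $g_l([0,1])$ generates a set of defect less than $1/l$.

The $g_l$ converge in $C^\infty$ to a map $g$ with $g(0)=e$, $g(1)=\Lambda e$ and $g'\in\overline\Gamma$. All derivatives of $g$ vanish at $0$ and $1$. Its image is admissible, and $\|g-g_l\|_\infty\le\eta_l$ for every $l$. So the set $K$ that it generates has defect zero.

For $t>0$, write $t-1/t=j+\sigma$ with $j\in\mathbb Z$ and $\sigma\in[0,1)$. Put
$$\theta(t)=\Lambda^jg(\sigma),\qquad\theta(-t)=-\theta(t),\qquad\theta(0)=0.$$
This map is smooth away from $0$. Its $l$-th derivative is $O(|t|^{-2l}\Lambda^{-1/|t|})$ as $t\to0$, so it is smooth at $0$ as well. It is a measurer line with $\theta(1)=e$ and trace $K$. Since $\theta'\in\overline\Gamma$, the set $K$ is a $\delta$-graph, and we have shown that it is resolving.

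Let $\theta_1=\theta$, and obtain $\theta_2$ by swapping the first two coordinates. Lemmas 1 and 2 give coincidence. The other axioms hold because $\mathrm{Dist}_\Theta$ is a weighted Euclidean distance between vectors of signed arc lengths.

Finally, suppose that $\mathrm{Dist}_\Theta(x_l,x)\to0$. The selected nearest points of $x_l$ converge to those of $x$. By (A.2), the sequence $x_l$ is bounded. Each of its limit points shares both cells with $x$, and so equals $x$ by Lemma 2. □

## B Proof of Theorem 2 (Regularity Threshold)

**Lemma 5.** *If $\omega(r)/r\to\infty$ as $r\downarrow0$, there is a resolving $\delta$-graph $\gamma(t)=te+f(t)$ with $f\in C^1$ and $|f'(s)-f'(t)|\le\omega(|s-t|)$.*

*Proof.* For $l\ge1$, choose a smooth 1-periodic map $\varphi_l:\mathbb R\to e^\perp$ with $\varphi_l(0)=0$ and $|\varphi_l|\le1$, whose image passes within $1/l$ of every unit vector of $e^\perp$. We take $f=\sum_lF_l$, where

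$$F_l(t)=a_l\varphi_l(t/\lambda_l),\qquad a_l=l(1+Q_l)\lambda_l^2,\qquad Q_l=\sup\Big|\sum_{j<l}F_j''\Big|.$$

The periods $\lambda_l$ are chosen inductively. We have $|F_l'|\le C_l\lambda_l$ and $|F_l''|\le C_l$, with $C_l$ independent of $\lambda_l$. Since $\omega$ is concave and nondecreasing,
$$|F_l'(s)-F_l'(t)|\le2C_l\min\{|s-t|,\lambda_l\}\le\frac{2C_l\lambda_l}{\omega(\lambda_l)}\,\omega(|s-t|).$$
Choose $\lambda_l$ so small that $C_l\lambda_l\le2^{-l}\delta$, that $2C_l\lambda_l/\omega(\lambda_l)\le2^{-l}$, and, for $l\ge2$, that $a_l\le a_{l-1}/(2l)$. Then $|f'|\le\delta$, the derivative $f'$ has modulus $\omega$, and $\sum_{j>l}a_j\le a_l/l$.

Suppose that $\gamma(t)+n$ lies in the cell of $\gamma(t)$, with $n\ne0$. Since $n\perp\gamma'(t)$, the component $n_\perp$ of $n$ in $e^\perp$ is nonzero. We claim that

$$\varphi_l(t/\lambda_l)\longrightarrow u:=n_\perp/|n_\perp|.\tag{B.1}$$

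Fix $l$ and choose $h\in[0,1)$ with $|\varphi_l(t/\lambda_l+h)-u|\le1/l$. Put $t_+=t+h\lambda_l$ and $t_-=t_+-\lambda_l$, and write
$$\Delta F=(1-h)F(t_+)+hF(t_-)-F(t).$$
Since $|\gamma(t_\pm)-\gamma(t)|^2\le2\lambda_l^2$, inequality (1) gives $\langle n,\Delta\gamma\rangle\le\lambda_l^2\le a_l/l$. The operator $\Delta$ annihilates affine maps, and

$$\Big|\Delta\sum_{j<l}F_j\Big|\le Q_l\lambda_l^2\le\frac{a_l}l,\qquad\Big|\Delta\sum_{j>l}F_j\Big|\le\frac{2a_l}l.$$

By periodicity, $\Delta F_l=a_l\big(\varphi_l(t/\lambda_l+h)-\varphi_l(t/\lambda_l)\big)$. Combining these facts and dividing by $a_l$ gives
$$|n_\perp|\big(1-\langle u,\varphi_l(t/\lambda_l)\rangle\big)\le(1+4|n|)/l.$$
As $|\varphi_l|\le1$, this proves (B.1).

So $t$ determines $u$. Since $n\perp\gamma'(t)$, the vector $n$ is a positive multiple of $u-\langle u,f'(t)\rangle e$. Every cell therefore lies on a ray, which gives (c). At $t=0$ the left side of (B.1) is zero, so no such $n$ exists, which gives (a). Property (b) follows from (A.1). □

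*Proof of Theorem 2.* By concavity, $\omega(r)/r$ increases to its limit as $r\downarrow0$.

If the limit is infinite, reparametrize the curve of Lemma 5 by arc length from $0$. The map $w\mapsto w/|w|$ is 1-Lipschitz on $\{|w|\ge1\}$, and $t$ is a 1-Lipschitz function of arc length. So the unit tangent still has modulus $\omega$. Taking $e=e_1$ and $e=e_2$ gives a metric by Lemmas 1 and 2. One line never suffices.

If the limit is finite, every tangent is Lipschitz. Then Theorem 3(1), proved independently below, excludes $m<d$. The $d$ coordinate axes give the Euclidean metric. □

## C Proof of Theorem 3 (Resolution Bound)

The next lemma combines the normal-coordinate computation behind tube formulas [11] with the convexity of cells. We use John's theorem [12]: an $s$-dimensional convex body contains an ellipsoid whose concentric $s$-fold dilate contains the body.

**Lemma 6.** *Let $\theta$ satisfy the hypothesis of Theorem 3(1), and let $2\le k\le d$, $r>0$ and $0<\eta<1$. Let $X$ be the set of centres of closed $(d-k+1)$-dimensional discs of radius $\eta r$ that lie in $B$ and in a single cell. Then*
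$$\operatorname{vol}(B\setminus X)\le(2d)^dEr^{k-1}+d\eta\operatorname{vol}(B).$$

*Proof.* The set $X$ is closed, by compactness. Parametrize $\theta$ by arc length, with unit tangent $\tau$. Let $C_t$ be the intersection of $B$ with the cell of $\theta(t)$. It is a compact convex subset of the normal hyperplane at $\theta(t)$. Since $0$ lies on the trace, $x\in C_t$ implies $|x-\theta(t)|\le1$ and $\theta(t)\in2B$.

Let $I$ be the set of $t$ such that $\theta(t)\in2B$ and $\theta(s)\ne\theta(t)$ for all $s<t$. It is Borel, because the repeated visits form a $\sigma$-compact set.

Take a locally Lipschitz orthonormal normal frame $\nu_1,\dots,\nu_{d-1}$, for example by solving $\nu_j'=-\langle\nu_j,\tau'\rangle\tau$. The map $(t,y)\mapsto x=\theta(t)+\sum_jy_j\nu_j(t)$ has Jacobian $|J_t(x)|$, where
$$J_t(x)=1-\langle x-\theta(t),\tau'(t)\rangle.$$
For almost every $t$, this function is defined and affine in $x$. It equals the second derivative of $\frac12|\theta(\cdot)-x|^2$ at $t$, so $0\le J_t\le1+|\tau'(t)|$ on $C_t$. Let $\mu_t$ be the measure on $C_t$ with density $J_t$ with respect to $(d-1)$-dimensional volume.

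Almost every $x$ has a unique nearest point, since the distance function is differentiable almost everywhere. So almost every $x\in B$ lies in exactly one $C_t$ with $t\in I$. The area formula now gives

$$\operatorname{vol}(A)=\int_I\mu_t(A)\,dt\qquad\text{for every Borel set }A\subset B.\tag{C.1}$$

*Case 1: $C_t$ contains no $(d-k+1)$-dimensional disc of radius $r$.* If $\dim C_t<d-1$, then $\mu_t=0$. Otherwise, at least $k-1$ semi-axes of its John ellipsoid are less than $r$, and all are at most $1$. In both situations,
$$\mu_t(B)\le(2d)^dr^{k-1}(1+|\tau'(t)|).$$

*Case 2: $C_t$ contains such a disc, with centre $z$.* By convexity, the homothety $x\mapsto(1-\eta)x+\eta z$ maps $C_t$ into $C_t\cap X$. Also $J_t((1-\eta)x+\eta z)\ge(1-\eta)J_t(x)$. Hence $\mu_t(X)\ge(1-\eta)^d\mu_t(B)$, and so $\mu_t(B\setminus X)\le d\eta\,\mu_t(B)$.

Integrate the two bounds over $I$, using (C.1) and $\int_I(1+|\tau'|)\,dt\le E$. □

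*Proof of Theorem 3.* **1).** Take $\eta=1/(4md)$, and define $r$ by $(2d)^dEr^{k-1}=\operatorname{vol}(B)/(4m)$. By Lemma 6, each of the $m$ sets $X$ misses at most a fraction $1/(2m)$ of $B$. So they have a common point.

The $m$ discs centred at this point each have codimension $k-1$, and $m(k-1)<d$. They therefore share a segment of length $2\eta r$. By Lemma 1, $\beta(\Theta)\ge2\eta r\ge\kappa_dE^{-1/(k-1)}$.

**2), lower bound.** Replacing a zero slice by a nonzero one cannot increase $\beta$, so assume that all slices are nonzero.

Suppose first that the derivatives never vanish. Each coordinate of a line $\theta$ has at most $c$ monotone pieces, so its length in $2B$ is at most $4dc$. Let $\tau_j$ be a nonconstant coordinate of its unit tangent. A solution of $\tau_j(t)=a$ is a root of the nonzero polynomial $\langle\theta',e_j\rangle^2-a^2|\theta'|^2$, so there are at most $2c$ solutions. Integrating over $a\in[-1,1]$ bounds the variation of $\tau_j$ by $4c$. Thus part 1 applies with $E=8dc$.

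If $\theta'$ vanishes somewhere, then $\deg\theta\ge2$. Replace $\theta(t)$ by $\theta(t)+tw$, where $w\to0$ and $-w$ avoids the null set $\theta'(\mathbb R)$. The perturbed lines have nonvanishing derivatives. So the perturbed systems have common segments in $B$ of a fixed length $2\eta r$. The leading coefficients are unchanged, so the parameters of the corresponding nearest points stay bounded. By (1), a subsequential limit is a common segment of the same length for the original system. Lemma 1 applies to it.

**2), upper bound.** Let $q$ be the largest odd integer with $q^{k-1}\le c$. Then $q\ge c^{1/(k-1)}/3$. Split the coordinates into $m$ nonempty blocks of size at most $k$. In a block of size $s$, use the Lissajous curve (compare [13])
$$\big(T_1(t),T_q(t),\dots,T_{q^{s-1}}(t)\big),\qquad T_l(\cos\phi)=\cos l\phi,$$
and set the other coordinates to zero. This curve has order at most $c$, and it vanishes at $t=0$ because $q$ is odd.

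Given $\alpha_1,\dots,\alpha_s\in[0,\pi]$, put $n_j=\lfloor q\alpha_j/2\pi\rfloor$ and $\phi=2\pi\sum_jn_jq^{-j}$. Modulo $2\pi$, both $q^{j-1}\phi$ and $\alpha_j$ lie in $[2\pi n_j/q,\,2\pi(n_j+1)/q)$. So the curve passes within $2\pi\sqrt s/q$ of every point of $[-1,1]^s$.

If $x,y\in B$ have distance zero, their components in this block share a nearest point on the curve. They therefore differ by at most $4\pi\sqrt s/q$. Summing squares over the blocks gives $|x-y|\le4\pi\sqrt d/q$. □

## D Proof of Theorem 4 (Generic Coincidence)

We use two standard facts about semialgebraic sets [14]. A projection is semialgebraic and does not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fibre.

Write $G_\theta(x,t)=\langle x-\theta(t),\theta'(t)\rangle$. Call a straight line $L$ *normal* to $\theta$ if $G_\theta(\cdot,t)$ vanishes on $L$ for some $t$.

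**Lemma 7.** *For $c\ge2$ and a fixed line $L$, the polynomial curves $\theta\in\mathbb R^{d\times c}$ to which $L$ is normal form a semialgebraic set of dimension at most $dc-1$.*

*Proof.* Let $L=x+\mathbb Rv$. For fixed $t\ne0$, the linear map $\theta\mapsto(p,w)=(\theta(t),\theta'(t))$ is onto $\mathbb R^{2d}$, since $c\ge2$. Normality at $t$ means $\langle v,w\rangle=\langle x-p,w\rangle=0$. The solutions with $w\ne0$ have dimension $2d-2$, and those with $w=0$ have dimension $d\le2d-2$.

Each $t\ne0$ thus imposes codimension at least two, and the union over these $t$ has codimension at least one. For $t=0$, the curve lies in the hyperplane $\langle v,\theta'(0)\rangle=0$. □

*Proof of Theorem 4.* **1).** Straight lines form a semialgebraic family of dimension $2d-2$. By Lemma 7, the tensors whose curves have a common normal line form a set of dimension at most
$$2d-2+m(dc-1)<mdc.$$
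The tensors for which some $\theta_i'$ has a zero have codimension at least $d-1$. Let $\mathcal M$ avoid these two null sets.

Suppose that bounded sequences $x_l\ne y_l$ satisfy $\mathrm{Dist}_{\mathcal M}(x_l,y_l)=o(|x_l-y_l|)$. Their calibration points $t_{il}$ and $s_{il}$ on $\theta_i$ are bounded. Since $\theta_i'$ has no zero, $t_{il}-s_{il}=o(|x_l-y_l|)$. Pass to a subsequence with $x_l\to x$, $t_{il}\to t_i$ and $(x_l-y_l)/|x_l-y_l|\to v$.

The first-order conditions for nearest points give $G_{\theta_i}(x,t_i)=0$ and
$$0=G_{\theta_i}(x_l,t_{il})-G_{\theta_i}(y_l,s_{il})=\langle x_l-y_l,\theta_i'(t_{il})\rangle+o(|x_l-y_l|).$$
Hence $v\perp\theta_i'(t_i)$ for every $i$. Then $x+\mathbb Rv$ is a common normal line, a contradiction. This proves the lower bound on every bounded set, and with it coincidence.

**2).** Deleting lines preserves a failure of coincidence, and coordinate projections are open maps. So it suffices to take $m=2d-2$. Consider the tensor $\mathcal M_0$ with lines
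$$\theta_{j,a}(t)=(t+t^c)e_j+at^2e_d,\qquad1\le j\le d-1,\quad a\in\{1,2\}.$$
For $z\in\{0,1\}$, the squared distance from $-ze_d$ to $\theta_{j,a}(t)$ is $(t+t^c)^2+(at^2+z)^2$. It has a unique global minimum at $t=0$, with second derivative $2(1+2az)>0$.

The leading coefficients are nonzero, so minimizers stay bounded under small changes of the tensor and the data point. By uniqueness, they stay near $0$. The implicit function theorem then shows that the calibration point $\mathcal T_{j,a}$ is smooth in $(\mathcal M,x)$ near $(\mathcal M_0,-ze_d)$. Its gradient in $x$ at that point is $e_j/(1+2az)$.

For small $\xi,\zeta\in e_d^\perp$, consider the $2d-2$ equations
$$\mathcal T_{j,a}(\xi)-\mathcal T_{j,a}(-e_d+\zeta)=0.$$
They hold at $(\mathcal M,\xi,\zeta)=(\mathcal M_0,0,0)$. There, their differential in $(\xi,\zeta)$ has the components $\xi_j-\zeta_j/3$ and $\xi_j-\zeta_j/5$, so it is invertible. Hence the equations have a solution for every $\mathcal M$ near $\mathcal M_0$. The distinct points $\xi$ and $-e_d+\zeta$ are then at distance zero.

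**3).** For almost every tensor, all the leading coefficients $\mathcal M_{i:c}$ are nonzero. Choose $v$ orthogonal to none of them. Each polynomial $\langle v,\theta_i'(t)\rangle$ has odd degree $c-1$, so it has a real root $\tau_i$. The tangents $\theta_i'(\tau_i)$ all lie in $v^\perp$, and the rank condition fails. □
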